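\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\LD}{\operatorname{Ldim}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cl}{\mathrm{cl}}

\title{Asymptotically Exact Bandit Regret\\for Every Binary Hypothesis Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

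\begin{abstract}
We find the minimax regret of adversarial contextual bandits with two
actions for every hypothesis class, including the leading constant.
Let $G(n)$ be the largest number of hypotheses that a decision tree of
depth $n$ can tell apart. Whenever $1\ll\log G(T)\ll T$, the regret over
$T$ rounds against an adaptive adversary is $1+o(1)$ times the solution
$n$ of $2n^2=T\log G(n)$, uniformly over classes. In particular, every
infinite class of finite Littlestone dimension has regret
$(\frac12+o(1))\sqrt{\kappa T\log T}$, where the integer $\kappa$ is its
thicket density. With $K$ actions, the formula is correct within a factor
$\sqrt{K-1}$. Under full information, Alon et al.~\cite{alon} and
Ashkezari and Ben-David~\cite{ab} reach the optimal regret by chaining
fractional covers across scales. We show that under bandit feedback a
single scale is already optimal. The lower bound decomposes an arbitrary
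class into splits and stars, along which an adversary can release almost
all of the entropy of the class at a steady rate.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper concerns agnostic online learning with bandit feedback, also
known as the adversarial contextual bandit problem. The learner sees an
instance, chooses a label, and is told the reward of that label alone. Its
total reward is compared with that of a hypothesis from a class $\cH$.
For $K$ labels and $T$ rounds, Auer et al.~\cite{auer} obtained regret
$O(\sqrt{KT\log|\cH|})$. Daniely and Helbertal~\cite{dh} extended this to
infinite classes, replacing $\log|\cH|$ by $d\log(KT)$, where $d$ is the
Littlestone dimension. Like the full-information learner of Ben-David et
al.~\cite{bps}, their learner aggregates a cover of the class and pays for
the logarithm of its size.

With full information, the size of the cover overstates the regret. Alon
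et al.~\cite{alon} showed this for binary labels, and Ashkezari and
Ben-David~\cite{ab} recently showed it for arbitrary label spaces. Their
theorems describe each individual class: its regret is $\Theta(\sqrt{dT})$
for $T\ge d$. We ask for the corresponding description under bandit
feedback. Here the size of the cover turns out to be the right quantity,
and for binary classes it gives even the leading constant.

\begin{theorem}[Main result, informal]
Let $\cH$ be any binary class, and let $G(n)$ be the largest number of its
hypotheses that a decision tree of depth $n$ can tell apart. If
$1\ll\log G(T)\ll T$, then the optimal bandit regret is $1+o(1)$ times the
solution $n$ of
\[
 2n^2=T\log G(n).
\]
For $K$ labels, the same formula is correct within a factor $\sqrt{K-1}$.
\end{theorem}

Two special cases show how much this differs from full information. First,
at long horizons, \emph{every} binary class of $N$ hypotheses has regret
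$(1+o(1))\sqrt{(T/2)\log N}$ as $N\to\infty$. The class of $N$ singletons,
which has dimension one, is as hard as $N$ unrelated experts. Second,
\emph{every} infinite binary class of finite Littlestone dimension has
regret $(\frac12+o(1))\sqrt{\kappa T\log T}$, where $\kappa$ is the degree
of polynomial growth of $G$. Bhaskar~\cite{bhaskar} calls this integer the
thicket density and identifies it with Shelah's $\omega$-rank. The
Littlestone dimension is Shelah's $2$-rank, so each feedback model is
governed by one of these two classical ranks.

\paragraph{Related work.}
Daniely et al.~\cite{daniely} introduced the multiclass Littlestone
dimension and a bandit analogue. Raman et al.~\cite{raman} characterized
bandit learnability over arbitrary label spaces. They also showed that $K$
may be taken to be the largest number of labels that the class uses at one
instance. For a fixed infinite class, these results place the regret
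between $\sqrt T$ and $\sqrt{T\log T}$.

Tight bounds are known for the hardest class of a given size. Chase, Ito
and Mehalel~\cite{cim} proved the lower bound that completes the rate
$\Theta(\sqrt{KT\log(N/K)})$ for bandits with $N$ experts. They use the
same adaptive adversaries and the same notion of regret as we do. Erez et
al.~\cite{erez} treated single-label classification up to logarithmic
factors, and asked how the regret depends on the structure of the class.
Eldowa et al.~\cite{eldowa} gave lower bounds for particular families of
policies. The general upper and lower bounds of Foster et al.~\cite{foster}
are separated by a term in the logarithm of the number of decisions, which
is the kind of term at issue here. Under full information, the constant in
$\sqrt{(T/2)\log N}$ is optimal for the worst set of
experts~\cite{cb1997}, but many sets of the same size are far easier.

Our upper bound is assembled mostly from known ideas. It uses a fractional
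cover in the spirit of~\cite{alon,ab}, obtained by updating version spaces
on a random subset of the rounds. It aggregates this cover through the
information ratio of Russo and Van Roy~\cite{rvr}, converted into an
adversarial algorithm as in~\cite{ls,lg}. The additional ingredient is an
inequality showing that the logarithm of the size of the cover varies
slowly with the scale, uniformly over classes.

The main contribution is the lower bound, where we are not free to design
the class. Our adversary hides a target hypothesis and leaks information
about it gradually. This idea goes back to repeated games with incomplete
information~\cite{am}, where entropy also bounds what the informed player
can gain~\cite{neyman}. We give a one-round strategy that matches the
information ratio bound on any instance that divides the posterior, even
very unevenly. To retain the leading constant over a fixed horizon, the
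entropy must also decrease predictably. We arrange this with a structure
theorem for binary classes. It involves stars, a variant of the star sets
of Hanneke and Yang~\cite{hy}, and extracts them by the random subsampling
used for unique coverage~\cite{demaine}.

\section{Model and main result}
\label{sec:model}

Consider sets $\cX$ and $\cY$ and a class $\cH\subseteq\cY^{\cX}$ with at
least two elements. Put
\[
 K=\sup_{x\in\cX}|\{h(x):h\in\cH\}|.
\]
The label space may be infinite, but we assume $K<\infty$, since otherwise
the regret is linear~\cite{raman}. We call $\cH$ \emph{binary} if $K=2$.
After renaming the labels at each instance, a binary class takes values in
$\{0,1\}$. We write $\log$ for the natural logarithm, $H$ for entropy, and
$u_+=\max\{u,0\}$.

On round $t$, the adversary selects $x_t\in\cX$ and a reward function
$r_t:\cY\to[0,1]$. It may randomize, and it may use everything that
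happened on earlier rounds, including the learner's actions. The learner
sees $x_t$, draws an action $a_t\in\cY$, and observes $r_t(a_t)$. All
random choices have finite support, so no measurability questions arise.
The \emph{optimal regret} is
\[
 R_T(\cH)=\inf_{\text{learner}}\ \sup_{h\in\cH}\ \sup_{\text{adversary}}\
 \EE\sum_{t=1}^T\bigl(r_t(h(x_t))-r_t(a_t)\bigr).
\]
This standard quantity is also called the minimax pseudo-regret. In
\emph{bandit classification}, the rewards must have the form
$r_t(a)=\ind\{a=y_t\}$ for a label $y_t\in\cY$. We denote the optimal
regret under this restriction by $R_T^{\cl}(\cH)$.

\begin{definition}[Growth function; cf.~\cite{bhaskar}]
A \emph{decision tree} is a finite rooted tree in which each internal node
carries an instance and has at least two outgoing edges, marked with
distinct labels. A class \emph{shatters} the tree if each root-to-leaf path
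is consistent with one of its hypotheses. The \emph{growth function} $G(n)$
is the largest number of leaves in a tree of depth at most $n$ shattered by
$\cH$. The Littlestone dimension $\LD(\cH)$ is the largest depth of a
shattered complete binary tree, or $\infty$ if there is no largest.
\end{definition}

Since $2\le G(n)\le K^n$ for $n\ge1$, we may define
\begin{equation}
 n_T=\min\{n\ge1:\ 2n^2\ge T\log G(n)\}.
 \label{eq:fixed-point}
\end{equation}

\begin{theorem}[Main result: the bandit regret of every class]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\delta>0$ there is a number $A$, depending only on
$\delta$, such that every class $\cH$ and horizon $T$ with
$A\le\log G(T)\le T/A$ satisfy
\[
 (1-\delta)\,n_T\le R_T(\cH)\le(1+\delta)\sqrt{K-1}\;n_T.
\]
\item[(b)] There are universal constants $c,C>0$ such that every class
$\cH$ and every $T\ge1$ satisfy
\[
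 c\min\bigl\{T,\sqrt{T\log G(T)}\bigr\}\le R_T(\cH)\le C\sqrt{KT\log G(T)}.
\]
\end{enumerate}
\end{theorem}

For binary classes, the two sides of (a) agree as $\delta\to0$. Here are
three examples.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Class & $G(n)$ & $R_T$, up to a factor $1+o(1)$ & Regime\\
\hline
$N$ thresholds & $\min\{2^n,N\}$ & $\sqrt{(T/2)\log N}$ & $1\ll\log N\ll T$\\
$N$ singletons & $\min\{n+1,N\}$ & $\sqrt{(T/2)\log\min\{N,T^{1/2}\}}$ & $N,T\to\infty$\\
$\{S\subseteq\mathbb N:|S|\le d\}$ & $\sum_{i\le d}\binom ni$ & $\frac12\sqrt{dT\log(T/d)}$ & $T/d\to\infty$\\
\hline
\end{tabular}
\end{center}

The theorem classifies the possible rates of a fixed class. The next
corollary is proved in Appendix~\ref{app:fixed}.

\begin{corollary}[Fixed classes]
\label{cor:fixed}
Let $d=\LD(\cH)$.
\begin{enumerate}
\item[(i)] If $\cH$ is finite, then $R_T(\cH)=\Theta(\sqrt T)$. Uniformly
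over binary classes of size $N$ and horizons $T\ge3N^2$, we have
$R_T(\cH)=(1+o(1))\sqrt{(T/2)\log N}$ as $N\to\infty$.
\item[(ii)] If $\cH$ is infinite and $d<\infty$, then
$\kappa=\lim_{n\to\infty}\log G(n)/\log n$ is an integer in $[1,d]$, and
\[
 \bigl(\tfrac12-o(1)\bigr)\sqrt{\kappa T\log T}\le R_T(\cH)
 \le\bigl(\tfrac12+o(1)\bigr)\sqrt{(K-1)\kappa T\log T}
 \qquad(T\to\infty).
\]
\item[(iii)] If $d=\infty$, then $R_T(\cH)=\Theta(T)$.
\end{enumerate}
\end{corollary}

The results carry over to classification as soon as there is a spare label,
and in particular whenever $\cY$ is infinite. Some such condition is
necessary, because for $|\cY|=2$ the feedback reveals $y_t$.

\begin{corollary}[Bandit classification]
\label{cor:classification}
Suppose $|\cY|>K$. If $\cH$ is binary, Theorem~\ref{thm:main} and
Corollary~\ref{cor:fixed} hold with $R_T^{\cl}$ in place of $R_T$. For
every $K$, we have
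$R_T^{\cl}(\cH)\le R_T(\cH)\le K(K+1)R_T^{\cl}(\cH)$.
\end{corollary}

Appendix~\ref{app:classification} contains the proof. Combining it with the
full-information rate $\Theta(\sqrt{dT})$ of~\cite{ab} gives the price of
bandit feedback when $|\cY|>K$ and $d\le T$. The ratio of the two regrets
is $\Theta(\sqrt{\log G(T)/d})$, with constants that depend only on $K$. It
stays bounded as $T$ grows if and only if the class is finite.

\begin{remark}[Scope]
The lower bounds use an adaptive adversary, and we make no claim about
oblivious ones. For $K>2$ we do not determine the leading constant. A
factor of order $\sqrt K$ in the upper bound is necessary for some
classes~\cite{cim}. Our learner is not designed to be computationally
efficient.
\end{remark}

\section{Preliminaries: version spaces and discounted growth}
\label{sec:preliminaries}

\subsection{Version spaces and trees}
For $V\subseteq\cH$, write $V_{x,y}=\{h\in V:h(x)=y\}$. We use two
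operations on shattered trees. We may \emph{truncate} a tree by turning
some of its nodes into leaves. We may also \emph{restrict} it to a nonempty
set of leaves, by deleting the other branches and contracting every node
that is left with one child. Both operations preserve shattering, and
neither increases any depth. Truncation at depth $n$ gives
$G(n+n')\le G(n)G(n')$.

\subsection{New component: discounted growth}
A hard limit on the depth is awkward in recursive arguments. We replace it
by a discount.

\begin{definition}[Discounted growth]
For $\lambda>0$, the \emph{$\lambda$-weight} of a tree is
$\sum_ve^{-\lambda\operatorname{depth}(v)}$, where $v$ ranges over its
leaves. Let $Z_\lambda(V)$ be the supremum of the $\lambda$-weights of the
trees shattered by $V$, with $Z_\lambda(\varnothing)=0$.
\end{definition}

The quantity $Z_\lambda(V)$ is nondecreasing in $V$ and nonincreasing in
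$\lambda$. It is at least one when $V$ is nonempty.

\begin{lemma}[Discounted growth]
\label{lem:growth}
Let $V\subseteq\cH$ be nonempty, $\lambda>0$, and $n\ge1$.
\begin{enumerate}
\item[(i)] For every $x$, we have
$\sum_yZ_\lambda(V_{x,y})\le e^\lambda Z_\lambda(V)$.
\item[(ii)] $Z_\lambda(\cH)\ge e^{-\lambda n}G(n)$. If
$e^{\lambda n}\ge2G(n)$, then also $Z_\lambda(\cH)\le2G(n)$.
\item[(iii)] If $k>1$ and $u=e^{k\lambda/(k-1)}-1$, then
$Z_{u^k}(V)\le Z_\lambda(V)^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is trivial if only one $V_{x,y}$ is nonempty. Otherwise, place
trees for the nonempty classes $V_{x,y}$ below a root that carries $x$.

The first claim of (ii) follows from the definitions. For the second, a
shattered tree has at most $G(jn)\le G(n)^j$ leaves with depth in
$[(j-1)n,jn)$. Its weight is therefore at most
$\sum_{j\ge1}G(n)^je^{-\lambda(j-1)n}\le2G(n)$.

For (iii), assume $Z_\lambda(V)<\infty$. We show by induction on the depth
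that a tree shattered by $V$ has $u^k$-weight at most $Z_\lambda(V)^k$.
This holds for a single leaf. Otherwise, let $x$ be the instance at the
root, and put $F_y=Z_\lambda(V_{x,y})$ and $F=\max_yF_y\le Z_\lambda(V)$.
Define $w\ge0$ by $\sum_yF_y=(1+w)F$. By induction, the weight of the tree
is at most $e^{-u^k}\sum_yF_y^k$. If $w\le u$, then
$\sum_yF_y^k\le(1+w^k)F^k\le e^{u^k}F^k$, which suffices. If $w>u$, then
\[
 \sum_yF_y^k\le(1+w)F^k\le\frac{\bigl((1+w)F\bigr)^k}{(1+u)^{k-1}}
 =\Bigl(e^{-\lambda}\sum_yF_y\Bigr)^k\le Z_\lambda(V)^k
\]
by (i).
\end{proof}

For fixed $k=1+\theta$, the number $u^k$ is $o(\lambda)$ as $\lambda\to0$.
Part (iii) therefore says that $\log Z_\lambda$ varies slowly: for all
$\theta>0$ and $M\ge1$ there is $\lambda_0=\lambda_0(\theta,M)>0$ such that
\begin{equation}
 \log Z_{\lambda/M}(V)\le(1+\theta)\log Z_\lambda(V)
 \qquad\text{for every nonempty class $V$ and all $\lambda\le\lambda_0$.}
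 \label{eq:slow}
\end{equation}

\begin{lemma}[Size of the fixed point]
\label{lem:fixed-point}
Let $n=n_T$. Then
\begin{equation}
 \log Z_{4n/T}(\cH)\le2n^2/T+\log2\le4n^2/T.
 \label{eq:Z-at-n}
\end{equation}
If $n\le T$, then $T\log G(T)\le C_1n^2$ for a universal constant $C_1$.
If $\log G(T)\le T$, then $n\le\min\{T,\sqrt{2T\log G(T)}\}$.
\end{lemma}
\begin{proof}
We have $2n^2/T\ge\log G(n)\ge\log2$. Thus $\lambda=4n/T$ satisfies
$e^{\lambda n}\ge2G(n)$, and Lemma~\ref{lem:growth}(ii)
gives~\eqref{eq:Z-at-n}. If $n\le T$, then
$u=e^{2\lambda}-1\le e^8n/T$ by convexity. Parts (ii) and (iii) of the same
lemma, with $k=2$, give
\[
 \log G(T)\le u^2T+\log Z_{u^2}(\cH)\le u^2T+2\log Z_\lambda(\cH)
 \le(e^{16}+8)n^2/T.
\]
If $\log G(T)\le T$, then $n'=\lceil\sqrt{T\log G(T)/2}\,\rceil$ is at most
$T$, so $2n'^2\ge T\log G(n')$ and $n\le n'$. The number inside the ceiling
exceeds $1/2$, so rounding at most doubles it.
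\end{proof}

\section{Proof overview}
\label{sec:overview}
For this outline, take a binary class and put $L=\log Z_\lambda(\cH)$, with
$\lambda$ of order $n_T/T$. By~\eqref{eq:slow}, constant factors in
$\lambda$ do not matter, and $L\approx2n_T^2/T$. We must show that the
regret is close to $\sqrt{TL/2}$.

\paragraph{Step 1: a fractional cover at one scale.}
Section~\ref{sec:upper} maintains a weighted partition of $\cH$ into
version spaces, each of which acts as an expert. After each round, with
probability $\rho$, every cell is divided according to the current
instance. The cell of the comparator loses a total factor of about $e^{L}$
in weight through these divisions. It disagrees with the comparator on
$O(L/\rho)$ rounds. A one-round minimax argument competes with this cell at
cost $\sqrt{TL/2}$. We take $\rho$ to be a large multiple of $n_T/T$, so
that the disagreements are negligible.

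\paragraph{Step 2: decomposition into splits and stars.}
The adversary needs a prior with entropy close to $L$, and a way to spend
this entropy evenly over the $T$ rounds. Walking down a decision tree does
not achieve this. If it examines $N$ singletons one after another, the
entropy stays near $\log N$ until the target is reached, and then collapses
at an unpredictable time. It should instead raise the posterior of many
singletons to a small cap, setting each aside in turn. This requires that
hypotheses already set aside take the majority label on later instances,
which a decision tree does not guarantee. Section~\ref{sec:structure} shows
that every class has either a moderately balanced split or a large star, in
which this requirement holds. Applying the dichotomy recursively loses only
a small fraction of $L$.

\paragraph{Step 3: slow revelation.}
Suppose that the target gives the current instance the label $a$ with
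posterior probability $q_a$. In Section~\ref{sec:lower}, action $a$ has
mean reward about $\frac12+\eps/q_a$ if the target chooses it, and about
$\frac12-\eps/q_a$ otherwise. Playing $a$ costs $\eps/q_a$ in regret and
yields about $J_a=8\eps^2(1-q_a)/q_a$ units of information. For either
action, then,
\[
 \text{regret}\approx\eps+\frac{J_a}{8\eps}.
\]
Let $\Phi$ be the remaining entropy and $s$ the number of remaining rounds.
With $\eps=\sqrt{\Phi/(8s)}$, the right-hand side is the first-order
decrease of $\sqrt{s\Phi/2}$. Step~2 makes the second-order terms
negligible, so the total regret is nearly $\sqrt{TL/2}$.

\section{Learning from a fractional cover at one scale}
\label{sec:upper}

We begin with one round. The lemma is an instance of exploration by
optimization~\cite{ls,lg}. We prove it because we need its exact constant.

\begin{lemma}[One round for the learner]
\label{lem:learner}
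Let $p$ be a distribution with full support on a set $\cA$ of at most $K$
labels, and let $\eta,\zeta>0$. There is a finitely supported random triple
$(a,Q_0,Q_1)$, where $a\in\cA$ and $Q_0,Q_1$ are distributions with full
support on $\cA$, such that for all $b\in\cA$ and $r\in\{0,1\}^{\cA}$,
\begin{equation}
 \EE\left[r(b)-r(a)-\frac1\eta\log\frac{Q_{r(a)}(b)}{p(b)}\right]
 \le\frac{(K-1)\eta}8+\zeta.
 \label{eq:learner}
\end{equation}
\end{lemma}
\begin{proof}
Regard the left-hand side as a vector indexed by the finitely many pairs
$(b,r)$. As the law of the triple varies, these vectors form a convex set.
By Sion's minimax theorem~\cite{sion}, it suffices to fix a joint law of
$(b,r)$ and to find independent triples for which the expectation is at
most $(K-1)\eta/8$ plus an arbitrarily small error.

Let $\pi$ be the law of $b$, and draw $a$ from $\pi$. Let $Q_o$ be the law
of $b$ conditional on $r(a)=o$, or $p$ if this event has probability zero.
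Mixing a small multiple of $p$ into $Q_o$ ensures full support at an
arbitrarily small cost. Put $c_a=\operatorname{Cov}(r(a),\ind\{b=a\})$.
Before the mixing, the expectation equals
\[
 \sum_{a\in\cA}\Bigl(c_a-\frac{\pi_a}\eta I(b;r(a))\Bigr)
 -\frac1\eta\KL(\pi\|p),
\]
where $I$ denotes mutual information. If $\pi_a\in\{0,1\}$, then $c_a=0$.
Otherwise, data processing and Pinsker's inequality give
\[
 I(b;r(a))\ge2\operatorname{Var}\bigl(\EE[r(a)\mid\ind\{b=a\}]\bigr)
 =\frac{2c_a^2}{\pi_a(1-\pi_a)}.
\]
Maximizing over $c_a$ bounds each summand by $\eta(1-\pi_a)/8$. These
bounds add up to at most $(K-1)\eta/8$.
\end{proof}

\begin{proposition}[Upper bound]
\label{prop:upper}
Let $\lambda>0$, $\rho\in(0,1]$, and
$\Lambda=\log Z_\lambda(\cH)+\lambda\rho T$. Then
\[
 R_T(\cH)\le\sqrt{(K-1)T\Lambda/2}+2\Lambda/\rho.
\]
\end{proposition}
\begin{proof}
Assume $\Lambda<\infty$, and write $Z=Z_\lambda$. The learner keeps a finite
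partition of $\cH$ into cells with positive weights that sum to one.
Initially the only cell is $\cH$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Each cell $V$ recommends a label $y$ that maximizes $Z(V_{x_t,y})$.
Let $p_t(b)$ be the total weight of the cells that recommend $b$.
\item Draw $(a_t,Q_0,Q_1)$ from Lemma~\ref{lem:learner}, applied to $p_t$
on its support. Play $a_t$, draw a bit $o_t$ with mean $r_t(a_t)$, and set
$\widehat p_t=Q_{o_t}$.
\item For each $b$, multiply the weight of every cell that recommended $b$
by $\widehat p_t(b)/p_t(b)$.
\item Draw a fresh bit $\xi_t$ with mean $\rho$. If $\xi_t=1$, replace each
cell $V$ by the nonempty sets $V_{x_t,y}$, and divide its weight among them
in proportion to $Z(V_{x_t,y})$.
\end{enumerate}
The total weight remains one. Fix $h\in\cH$ and an adversary. Let $V^t$ be
the cell that contains $h$ at the start of round $t$, let $b_t$ be its
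recommendation, and define
\[
 \ell_t=\log\frac{\sum_yZ(V^t_{x_t,y})}{Z(V^t_{x_t,h(x_t)})}\ge0.
\]
Lemma~\ref{lem:growth}(i) gives
$\xi_t\ell_t\le\lambda\xi_t+\log Z(V^t)-\log Z(V^{t+1})$. Summing over $t$
shows that $\EE\sum_t\xi_t\ell_t\le\Lambda$.

The final weight of the cell of $h$ is at most one, so
$\sum_t\log(\widehat p_t(b_t)/p_t(b_t))\le\sum_t\xi_t\ell_t$. Both $b_t$
and $r_t$ are determined before the triple of round $t$ is drawn. We may
therefore average~\eqref{eq:learner} over a binary vector with mean $r_t$
and sum over the rounds. This yields
\[
 \EE\sum_{t=1}^T\bigl(r_t(b_t)-r_t(a_t)\bigr)
 \le\frac{(K-1)\eta T}8+\frac\Lambda\eta+\zeta T.
\]
If $b_t\ne h(x_t)$, then $\ell_t\ge\log2$. Since $\xi_t$ is independent of
$\ell_t$, the expected number of such rounds is at most
$\Lambda/(\rho\log2)\le2\Lambda/\rho$. Each of them adds at most one to the
regret. It remains to optimize $\eta$ and to let $\zeta\to0$.
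\end{proof}

\section{Splits and stars in a binary class}
\label{sec:structure}

In this section $\cH$ is finite and binary, $0<\lambda<\log2$, and
$Z=Z_\lambda$. Nonempty classes $V_1,\ldots,V_m$ form a \emph{star} if there
are labeled instances $(x_1,y_1),\ldots,(x_m,y_m)$ such that, for every $j$
and every $h\in V_j$,
\[
 h(x_i)=y_i\quad\Longleftrightarrow\quad i=j.
\]
The classes in a star are necessarily disjoint.

\begin{lemma}[Split or star]
\label{lem:dichotomy}
Let $V\subseteq\cH$ satisfy $Z(V)\ge2$. Let $0<\gamma\le1/4$ and
$\ell=\lceil\log_2Z(V)\rceil+3$. At least one of the following holds.
\begin{enumerate}
\item[(i)] There are an instance $x$ and numbers
$p_0,p_1\ge\max\{\gamma,\lambda/4\}$ with $p_0+p_1=1$ such that
$Z(V_{x,y})\ge p_yZ(V)$ for $y=0,1$.
\item[(ii)] There is a star $V_1,\ldots,V_m\subseteq V$ such that
\[
 \frac1{11\ell^2\gamma}\le m\le\min\Bigl\{\frac2\lambda,\,4Z(V)\Bigr\},
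 \qquad Z(V_i)\ge\frac{Z(V)}{11\ell^2m}\quad\text{for all }i.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A tree shattered by $V$ has at most $|V|$ leaves, so only finitely many
shapes occur and some tree attains $Z(V)$. For each leaf $v$ of this tree,
choose a consistent hypothesis in $V$ and give it mass
$e^{-\lambda\operatorname{depth}(v)}/Z(V)$. This defines a probability
measure $\mu$ on $V$. Restricting the tree shows that
\begin{equation}
 Z(U)\ge\mu(U)Z(V)\qquad\text{for every }U\subseteq V.
 \label{eq:restriction}
\end{equation}
The mass of a node is the total mass of the leaves below it. A child has at
most an $e^{-\lambda}$ fraction of the mass of its parent. Otherwise,
putting the subtree of the child in place of that of the parent would
increase the weight. Hence each child also has at least a
$1-e^{-\lambda}\ge\lambda/2$ fraction.

Starting from the root $u_0$, let $u_j$ be a child of $u_{j-1}$ of largest
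mass. Stop at the first $M$ with $\mu(u_M)\le1/2$. Such an $M$ exists
because leaves have mass at most $1/Z(V)$. From
$1/2<\mu(u_{M-1})\le e^{-\lambda(M-1)}$ we get $e^{-\lambda M}\ge1/4$, and
so $M\le2/\lambda$. Truncating at $u_M$ and at the siblings of
$u_1,\ldots,u_M$ gives a tree of weight at least $M/4$. Thus $M\le4Z(V)$.

For $1\le j\le M$, let $x_j$ be the instance at $u_{j-1}$. Let $y_j$ be the
label that leads to the sibling of $u_j$, and put $S_j=V_{x_j,y_j}$. Then
\[
 \mu(S_j)\ge\frac\lambda4,\qquad
 \mu(V\setminus S_j)\ge\mu(u_j)\ge\frac14,\qquad
 \mu\Bigl(\bigcup_jS_j\Bigr)\ge1-\mu(u_M)\ge\frac12.
\]
If some $\mu(S_j)\ge\gamma$, then (i) holds by~\eqref{eq:restriction}, with
$x=x_j$ and $p_y=\mu(V_{x,y})$.

Suppose instead that $\mu(S_j)<\gamma$ for all $j$. Choose $\sigma$
uniformly from $\{2^{-1},\ldots,2^{-\ell}\}$, and keep each set $S_j$
independently with probability $\sigma$. Consider a hypothesis that belongs
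to $k\ge1$ of the sets. Since $k\le M\le2^{\ell-1}$, one of the values of
$\sigma$ has $k\sigma\in(1/4,1/2]$. For that value, the hypothesis lies in
exactly one kept set with probability
\[
 k\sigma(1-\sigma)^{k-1}\ge k\sigma(1-k\sigma)\ge3/16.
\]
Consequently, for some choice of kept sets, the hypotheses covered exactly
once have mass at least $3/(32\ell)$.

Group these hypotheses by the kept set that contains them. The nonempty
groups form a star. Let $w_1\ge w_2\ge\cdots$ be their masses. Since
$\sum_{m\le M}1/m\le\ell$ and $1/11<3/32$, some $m\le M$ satisfies
$w_m\ge1/(11\ell^2m)$. Take the $m$ heaviest groups. The bound on $Z(V_i)$
follows from~\eqref{eq:restriction}, and the lower bound on $m$ follows
from $w_m<\gamma$.
\end{proof}

We apply the lemma recursively. We call the resulting tree a \emph{plan},
to distinguish it from a decision tree.

\begin{lemma}[Decomposition]
\label{lem:plan}
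Let $\theta\in(0,1)$, and suppose that $L=\log Z(\cH)$ is sufficiently
large in terms of $\theta$. There is a finite rooted tree, each node of
which carries a nonempty class $V$ and a budget $\beta$, with the following
properties. The root carries $\cH$ and $L/(1+\theta)$. A node is terminal
exactly when $\beta<\theta L$. The children of any other node carry classes
$V_i\subseteq V$ and budgets $\beta+\log p_i$, where $p_i\ge\lambda/4$ and
$\sum_ip_i=1$. Each such node is of one of two kinds.
\begin{itemize}
\item A \emph{split node} has the two children $V_{x,0}$ and $V_{x,1}$ for
some $x$, and $p_0,p_1\ge\exp(-L^{1/3})$.
\item At a \emph{star node}, the children form a star of size $m$, with
$p_i=1/m$ and $L^{1/3}/2\le\log m\le2L$.
\end{itemize}
Along every path from the root, the numbers $\log(1/p_i)$ sum to at most
$3L$.
\end{lemma}
\begin{proof}
We maintain the inequality $\log Z(V)\ge(1+\theta)\beta$, which holds at
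the root. If $\beta\ge\theta L$, it implies $Z(V)\ge2$, and we apply
Lemma~\ref{lem:dichotomy} with $\gamma=\exp(-L^{1/3})$. Case (i) gives a
split node. In case (ii), we have $\ell\le2L$, so
\[
 L^{1/3}-\log(44L^2)\le\log m\le L+\log4.
\]
For large $L$, this gives the stated range of $m$ and also
$11\ell^2\le m^\theta$. In both cases $Z(V_i)\ge p_i^{1+\theta}Z(V)$, so the
children satisfy the inequality. The construction ends because each child
is a proper subset of its parent.

On a path from the root, all terms $\log(1/p_i)$ but the last sum to at
most $L$, since nonterminal nodes have positive budgets. The last term is
at most $2L$.
\end{proof}

\section{Bounding the regret from below by slow revelation}
\label{sec:lower}

The following proposition is the core of the paper. We first build and
analyze its adversary, and then deduce Theorem~\ref{thm:main}.

\begin{proposition}[Lower bound]
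\label{prop:lower}
For every $\delta>0$ there is $C_0\ge1$ with the following property. If
$\cH$ is binary, $\lambda>0$, $\log Z_\lambda(\cH)>L\ge C_0$, and
$\lambda^2T\ge C_0L$, then
\[
 R_T(\cH)\ge(1-\delta)\sqrt{TL/2}.
\]
If $|\cY|\ge3$, the same bound holds for $R_T^{\cl}(\cH)$.
\end{proposition}

Fix $\theta\in(0,1/100]$. We take $C_0$ large in terms of $\theta$, and
choose $\theta$ in terms of $\delta$ at the end.

\subsection{One round of revelation}

Let $B$ be a random bit with $q_a=\PP\{B=a\}$. It will be the label that the
target assigns to the current instance. Suppose that
$0<\eps\le\theta^2\min\{q_0,q_1\}$, and put $g_a=\eps/q_a\le\theta^2$. Draw
$Y\in\{0,1,*\}$ according to
\begin{equation}
 \PP\{Y=a\mid B\}=\frac{1-\theta}2+
 \begin{cases}g_a,&B=a,\\-g_a,&B\ne a,\end{cases}
 \qquad a\in\{0,1\},
 \label{eq:round}
\end{equation}
with the remaining probability on $*$. The reward of an action $a$ is
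$\ind\{a=Y\}$. If $|\cY|\ge3$, we take $*$ to be a third label, so that this
is a round of classification. Otherwise $*$ is a symbol that the learner
cannot play.

\begin{lemma}[Regret and information]
\label{lem:round}
Fix any action $a$. Let $\Delta=\PP\{Y=B\}-\PP\{Y=a\}$ be its expected
regret. Let $q_1'$ be the posterior probability of $B=1$ given its reward,
and put $v=\EE(q_1'-q_1)^2/(q_0q_1)$. Then
\[
 |q_1'-q_1|\le3\theta q_0q_1
 \qquad\text{and}\qquad
 \Delta\ge\eps+\frac{(1-\theta)v}{16\eps}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:round}, $\PP\{Y=B\}=(1-\theta)/2+2\eps$. An action outside
$\{0,1,*\}$ has reward zero and $q_1'=q_1$, so both claims hold for it. For
the other actions, write $\nu=\PP\{Y=a\}$ and
$D=\PP\{Y=a\mid B=1\}-\PP\{Y=a\mid B=0\}$. By Bayes' rule, $q_1'-q_1$ equals
$q_0q_1D/\nu$ after reward one and $-q_0q_1D/(1-\nu)$ after reward zero.
Hence
\[
 v=\frac{q_0q_1D^2}{\nu(1-\nu)}.
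\]

Let $a\in\{0,1\}$. Then $|D|=2g_a\le2\theta^2$ and $|\nu-1/2|\le\theta$,
which gives the first claim. We also have $\nu=(1-\theta)/2+2\eps-g_a$ and
$4\nu(1-\nu)\ge1-\theta$. Therefore
\[
 \Delta=g_a=\eps+\eps\,\frac{1-q_a}{q_a},
 \qquad
 v\le\frac{16\eps^2}{1-\theta}\cdot\frac{1-q_a}{q_a},
\]
which gives the second.

Let $a=*$, and put $g=\max\{g_0,g_1\}$. Then $|D|=2|g_0-g_1|\le2g$ and
$|\nu-\theta|\le\theta^2$, which gives the first claim. Since
$q_0q_1g\le\eps$ and $\nu(1-\nu)\ge\theta/2$, we have
$v\le8\eps g/\theta\le8\eps\theta$. Thus $\eps+v/(16\eps)\le\theta$, whereas
$\Delta\ge1/4$.
\end{proof}

\subsection{The adversary and its potential}

Choose a shattered tree of $\lambda$-weight greater than $e^L$, and replace
$\cH$ by a finite subclass that shatters it. This cannot increase the
regret. For a finite binary class, $Z_\lambda(\cH)$ is continuous in
$\lambda$ and equals one at $\lambda=\log2$, by Kraft's equality. Increasing
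$\lambda$ preserves the condition $\lambda^2T\ge C_0L$. We may therefore
assume that $\log Z_\lambda(\cH)=L$ and $\lambda<\log2$. In particular,
$T\ge C_0^2$. Take the plan from Lemma~\ref{lem:plan}.

Before play, the adversary draws a path from the root to a terminal node,
choosing each child with its probability $p_i$. The target $h^*$ is a fixed
member of the terminal class. We bound the regret relative to $h^*$, averaged
over this draw, which is a lower bound on the worst case over $\cH$. The
adversary will not depend on the learner's algorithm, so we may assume that
the learner is deterministic.

The adversary has a current node on its path, initially the root. The
\emph{history} consists of the past instances, actions and observed rewards,
together with the nodes entered so far. At a nonterminal node, let $i^*$ be
the index of the next node on the path, and let $\pi$ be its conditional law
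given the history. Let $s$ be the number of remaining rounds. Define
\[
 \Phi=\beta-\KL(\pi\|p),\qquad\Psi=\sqrt{s\Phi_+/2},
\]
where $\beta$ and $p$ belong to the current node. At a terminal node, set
$\Phi=\beta$. We always have $\Phi\le L$. The adversary repeatedly makes the
first of the following moves that applies.
\begin{enumerate}
\item \emph{Stop} if $\Phi<\theta L$ or $s<\theta T$. On each remaining
round, draw $Y$ uniformly from $\{0,1\}$, independently of everything else.
These rounds have nonnegative expected regret.
\item \emph{Play} a round in either of two cases. At a split node with
$\min_i\pi_i\ge\theta\min_ip_i$, present the instance of the node. At a star
node with $\theta/m\le\pi_i\le L^{-2}$ for some $i$, present $x_i$ for the
first such $i$. Generate the rewards by~\eqref{eq:round}, where $B$ is the
label of $h^*$ on the presented instance, $(q_0,q_1)$ is its law given the
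history, and $\eps=\sqrt{\Phi/(8s)}$.
\item Otherwise, \emph{descend} to the child $i^*$. This move uses no round.
\end{enumerate}
In a played round, $B$ is a function of $i^*$. The history therefore carries
no information about the path below the child $i^*$, and $\pi=p$ whenever a
node is entered. The rounds are well defined, because
$\min\{q_0,q_1\}\ge\theta\lambda/4$ and, for large $C_0$,
\[
 \eps\le\sqrt{\frac L{8\theta T}}\le\frac\lambda{\sqrt{8\theta C_0}}
 \le\frac{\theta^3\lambda}4.
\]

We now bound the expected decrease of $\Psi$ in a played round and in a
descent. Expectations are conditional on the history, and a tilde marks the
value after the move. We use two inequalities that hold for $u>0$ and all
real $w$:
\begin{equation}
 \sqrt{w_+}\ge\sqrt u+\frac{w-u}{2\sqrt u}-\frac{(w-u)^2}{2u^{3/2}},
 \qquad
 \sqrt{w_+}\ge\sqrt u-\frac{(u-w)_+}{\sqrt u}.
 \label{eq:sqrt}
\end{equation}
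For $w\ge0$, both follow from $|\sqrt w-\sqrt u|\le|w-u|/\sqrt u$, using for
the first the identity
$\sqrt w=\sqrt u+\bigl(w-u-(\sqrt w-\sqrt u)^2\bigr)/(2\sqrt u)$. For $w<0$,
both right-hand sides are negative.

\paragraph{Played rounds.}
The observed reward does not change the law of $i^*$ given $B$. By the chain
rule for entropy, $\Phi=\phi(q_1)$ and $\widetilde\Phi=\phi(q_1')$, where
$\phi$ is the binary entropy function plus an affine function. In
particular, $\phi''(q)=-1/(q(1-q))$. We claim that
\begin{equation}
 q_0q_1\bigl(|\phi'(q_1)|+1\bigr)^2\le\theta^2L.
 \label{eq:steady}
\end{equation}
At a split node,
\[
 |\phi'(q_1)|\le\Bigl|\log\frac{q_0}{q_1}\Bigr|+\Bigl|\log\frac{p_0}{p_1}\Bigr|
 \le2L^{1/3}+\log\frac1\theta.
\]
At a star node, $\Phi=\beta-\log m+H(\pi)$. Up to sign, $\phi'(q_1)$ is
$\log((1-\pi_i)/\pi_i)$ minus the entropy of $i^*$ given $i^*\ne i$. Both
terms lie in $[0,\log(m/\theta)]$, so $|\phi'(q_1)|\le2L+\log(1/\theta)$,
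while $q_0q_1\le L^{-2}$. In either case~\eqref{eq:steady} holds for large
$L$.

By Taylor's theorem, some $z$ between $q_1$ and $q_1'$ satisfies
\[
 \widetilde\Phi-\Phi=\phi'(q_1)(q_1'-q_1)-\frac{(q_1'-q_1)^2}{2z(1-z)}.
\]
Lemma~\ref{lem:round} gives $z(1-z)\ge(1-3\theta)q_0q_1$, and hence also
$|\widetilde\Phi-\Phi|\le(|\phi'(q_1)|+1)|q_1'-q_1|$. Using $\EE q_1'=q_1$,
\eqref{eq:steady} and $\Phi\ge\theta L$, we obtain
\[
 \EE(\widetilde\Phi-\Phi)\ge-\frac v{2(1-3\theta)},
 \qquad
 \EE(\widetilde\Phi-\Phi)^2\le\theta^2Lv\le\theta\Phi v.
\]
The first inequality in~\eqref{eq:sqrt} now yields
\[
 \EE\sqrt{\widetilde\Phi_+}\ge\sqrt\Phi-\frac{(1+6\theta)v}{4\sqrt\Phi}.
\]
By the choice of $\eps$, it follows that
\begin{align}
 \Psi-\EE\widetilde\Psi
 &\le\bigl(\sqrt s-\sqrt{s-1}\bigr)\sqrt{\frac\Phi2}
   +\sqrt{\frac s2}\cdot\frac{(1+6\theta)v}{4\sqrt\Phi}\nonumber\\
 &\le\eps\sqrt{\frac s{s-1}}+\frac{(1+6\theta)v}{16\eps}
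 \le(1+8\theta)\Delta.
 \label{eq:play}
\end{align}
The last step uses Lemma~\ref{lem:round} and the fact that
$s\ge\theta C_0^2$ is large.

\paragraph{Descents.}
Put $\omega=4\theta\log(e/\theta)$. We show that a descent satisfies
\begin{equation}
 \EE(\Phi-\widetilde\Phi)_+\le\omega H(p).
 \label{eq:descend}
\end{equation}
Since $\widetilde\Phi=\beta+\log p_{i^*}$, we have
\[
 \Phi-\widetilde\Phi=H(\pi)+\sum_i\pi_i\log p_i-\log p_{i^*}.
\]
At a star node, this equals $H(\pi)$. Every $\pi_i$ is smaller than
$\theta/m$ or larger than $L^{-2}$. The function $u\log(1/u)$ increases on
$(0,1/e)$, so
\[
 H(\pi)\le\theta\log(m/\theta)+2\log L\le\omega\log m,
\]
where the last step holds for large $L$ because $\log m\ge L^{1/3}/2$.

At a split node, let $\alpha=\min\{p_0,p_1\}\le1/2$, so that
$\min\{\pi_0,\pi_1\}<\theta\alpha$. The entropy of a bit with mean $u$ is at
most $u\log(e/u)$. Hence
\begin{align*}
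 \EE(\Phi-\widetilde\Phi)_+
 &\le H(\pi)+\pi_0\pi_1\Bigl|\log\frac{p_0}{p_1}\Bigr|\\
 &\le\theta\alpha\log\frac e{\theta\alpha}+\theta\alpha\log\frac1\alpha
 \le\omega\alpha\log\frac1\alpha\le\omega H(p).
\end{align*}
This proves~\eqref{eq:descend}.

By the second inequality in~\eqref{eq:sqrt} and $\Phi\ge\theta L$, a descent
lowers $\Psi$ in expectation by at most $\omega H(p)\sqrt{T/(2\theta L)}$.
Consider the sum of $H(p)$ over all nonterminal nodes of the random path.
Its expectation equals that of the sum of $\log(1/p_{i^*})$, which is at
most $3L$ by Lemma~\ref{lem:plan}. Thus all descents together lower $\Psi$
in expectation by at most $(3\omega/\sqrt\theta)\sqrt{TL/2}$.

\paragraph{From the potential to regret.}
The number of moves is bounded. Initially
$\Psi=\sqrt{TL/(2(1+\theta))}$, and at the stop $\Psi\le\sqrt{\theta TL/2}$.
Let $R$ be the expected regret relative to $h^*$. Summing~\eqref{eq:play}
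over the played rounds and adding the descents gives
\[
 (1+8\theta)R\ge\sqrt{\frac{TL}2}
 \left(\frac1{\sqrt{1+\theta}}-\sqrt\theta-12\sqrt\theta\log\frac e\theta\right).
\]
The bracket tends to one as $\theta\to0$. This proves
Proposition~\ref{prop:lower}.\qed

\subsection{Completing the bound}
\label{subsec:complete}
We now prove Theorem~\ref{thm:main}. Under the hypothesis of part (a) with
$A\ge1$, Lemma~\ref{lem:fixed-point} gives
\begin{equation}
 n_T^2/T\ge A/C_1,\qquad n_T/T\le\sqrt{2/A}.
 \label{eq:regime}
\end{equation}
In what follows, $\theta\in(0,1/6]$ is a new parameter. For part (a), we
choose it small in terms of $\delta$, and then choose $A$ large in terms of
$\theta$.

\paragraph{Upper bounds.}
Let $n=n_T$. For (a), apply Proposition~\ref{prop:upper} with
$\rho=n/(\theta T)$ and $\lambda=\theta^2n/T$. By~\eqref{eq:regime}, we have
$\rho\le1$, and~\eqref{eq:slow} applies to the discounts $4n/T$ and
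$\lambda$. Together with~\eqref{eq:Z-at-n}, this gives
\[
 \Lambda\le(1+\theta)\Bigl(\frac{2n^2}T+\log2\Bigr)+\frac{\theta n^2}T
 \le(1+2\theta)\frac{2n^2}T.
\]
Hence $R_T(\cH)\le\sqrt{(1+2\theta)(K-1)}\,n+4\theta(1+2\theta)n$, as
required.

For (b), we may assume $\log G(T)\le T$, since the regret never exceeds $T$.
Then $n\le T$. Take $\rho=n/T$ and $\lambda=4n/T$, so that
$\Lambda\le8n^2/T$ and $R_T(\cH)\le(2\sqrt{K-1}+16)n$.
Lemma~\ref{lem:fixed-point} bounds $n$ by $\sqrt{2T\log G(T)}$.

\paragraph{Reduction to a binary class.}
Let $\cH'$ consist of the functions $(x,S)\mapsto\ind\{h(x)\in S\}$ for
$h\in\cH$, where $x\in\cX$ and $S\subseteq\cY$, with label space $\{0,1\}$.
A learner for $\cH$ yields a learner for $\cH'$: on the instance $(x,S)$,
obtain its action $a$ on $x$, play $\ind\{a\in S\}$, and pass the reward
back. The regret is unchanged, so $R_T(\cH)\ge R_T(\cH')$.

Take a tree of depth at most $n$ with $G(n)$ leaves that is shattered by
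$\cH$. Consider a node with instance $x$ and $N$ leaves below it, of which
$N_y$ lie below the edge $y$. By Kraft's inequality, its labels have a
binary prefix code with lengths at most $\lceil\log_2(N/N_y)\rceil$. Replace
the node by the tree of this code, in which every internal node asks a
question $(x,S)$. The logarithms telescope along each path. Thus $\cH'$
shatters a tree with $G(n)$ leaves and depth at most $n+\log_2G(n)$, and
\begin{equation}
 \log Z_\lambda(\cH')\ge(1-2\lambda)\log G(n)-\lambda n.
 \label{eq:binary}
\end{equation}
If $1\le n<n_T$ and $n\le T$, then $\log G(n)>2n^2/T$
by~\eqref{eq:fixed-point}. In this case~\eqref{eq:binary} gives
\begin{equation}
 \log Z_{\theta n/T}(\cH')>(1-3\theta)\frac{2n^2}T.
 \label{eq:entropy}
\end{equation}

\paragraph{Lower bounds.}
For (a), let $n=n_T-1$, and let $C_0$ be the constant of
Proposition~\ref{prop:lower} for accuracy $\theta$. Put
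\[
 \lambda=\sqrt{2C_0}\,\frac nT,\qquad
 L=\frac{1-3\theta}{1+\theta}\cdot\frac{2n^2}T.
\]
Then $\lambda^2T\ge C_0L$. For large $A$, \eqref{eq:regime} gives $L\ge C_0$
and allows us to apply~\eqref{eq:slow} to~\eqref{eq:entropy}, which yields
$\log Z_\lambda(\cH')>L$. By Proposition~\ref{prop:lower},
\[
 R_T(\cH)\ge(1-\theta)\sqrt{\frac{1-3\theta}{1+\theta}}\;(n_T-1)
 \ge(1-\delta)n_T.
\]

For (b), first repeat an instance on which two hypotheses disagree, and
reward one of their two labels uniformly at random on each round. The
learner earns at most $T/2$ on average. By Khintchine's inequality, the
better of the two hypotheses earns at least $T/2+\sqrt{T/8}$ on average.
Some fixed sequence therefore shows that $R_T(\cH)\ge\sqrt{T/8}$.

Now let $n=\min\{T,n_T-1\}$, and let $C_0$ be the constant of
Proposition~\ref{prop:lower} for accuracy $1/2$. If $n\ge6C_0\sqrt T$, take
$\theta=1/6$, $\lambda=n/(6T)$ and $L=\lambda^2T/C_0$.
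By~\eqref{eq:entropy}, $\log Z_\lambda(\cH')>n^2/T\ge L\ge C_0$, so
$R_T(\cH)\ge n/(12\sqrt{2C_0})$. If $n<6C_0\sqrt T$, use the bound
$\sqrt{T/8}$ instead. In both cases $R_T(\cH)\ge c'\min\{T,n_T\}$ for a
universal $c'>0$. When $n_T\le T$, Lemma~\ref{lem:fixed-point} gives
$n_T\ge\sqrt{T\log G(T)/C_1}$. This completes the proof of
Theorem~\ref{thm:main}.\qed

\section*{AI disclosure}
This paper and its proofs were produced by Claude, an AI model made by
Anthropic, taking~\cite{ab} as a starting point. They have not been checked
by a human referee.

\appendix
\section{The regret of a fixed class}
\label{app:fixed}

For binary classes, the integrality of the growth exponent is due to
Bhaskar~\cite{bhaskar}, who also credits it to Freitag and Mubayi. We need
a two-sided estimate for any finite $K$, so we give a proof.

A \emph{$(0,N)$-caterpillar} is a single leaf. A
\emph{$(j+1,N)$-caterpillar} is a path of $N$ internal nodes followed by a
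leaf, in which the second child of each internal node is the root of a
$(j,N)$-caterpillar.

\begin{lemma}
\label{lem:exponent}
Suppose $d=\LD(\cH)<\infty$. Let $\kappa$ be the supremum of the integers
$j$ such that $\cH$ shatters a $(j,N)$-caterpillar for every $N$. Then
$\kappa\le d$ and $G(n)=\Theta(n^\kappa)$.
\end{lemma}
\begin{proof}
A $(j,N)$-caterpillar has depth at most $jN$ and at least $N^j$ leaves. If
$\cH$ shatters one for every $N$, then $G(n)=\Omega(n^j)$. On the other
hand, associate with each node of a shattered tree the class of hypotheses
consistent with the path to it. At most one child of a node has a class of
the same Littlestone dimension as the node. A leaf is thus determined by the
positions and labels of at most $d$ steps that lower the dimension. Hence
$G(n)\le(Kn+1)^d$ and $\kappa\le d$.

For the matching upper bound, fix $N$. We show by induction on $j$ that if a
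subclass $V$ shatters no $(j+1,N)$-caterpillar, then every tree of depth at
most $n$ that it shatters has $O(n^j)$ leaves. The constant depends only on
$j$, $N$ and $K$. Call a node \emph{heavy} if the hypotheses of $V$
consistent with it shatter a $(j,N)$-caterpillar. If the root is not heavy,
then $j\ge1$ and the induction hypothesis applies. Otherwise the heavy nodes
form a rooted subtree. On any path in this subtree, fewer than $N$ nodes
have more than one heavy child, since $N$ such nodes would produce a
$(j+1,N)$-caterpillar. The heavy subtree therefore has at most $K^N$ leaves.

If $j=0$, every node is heavy and we are done. If $j\ge1$, the heavy nodes
have at most $nK^{N+1}$ children that are not heavy. By induction, each of
these has $O(n^{j-1})$ leaves below it. To finish, take $j=\kappa$ and an
$N$ for which $\cH$ shatters no $(\kappa+1,N)$-caterpillar.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
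Any $n+1$ distinct hypotheses are separated by a tree of depth at most $n$.
Thus $\min\{n+1,|\cH|\}\le G(n)\le|\cH|$.

In (i), the rate $\Theta(\sqrt T)$ follows from Theorem~\ref{thm:main}(b).
If $T\ge3N^2$, no $n\le N$ satisfies $2n^2\ge T\log2$. Hence
$n_T=\lceil\sqrt{(T/2)\log N}\,\rceil$ and $G(T)=N$, and
Theorem~\ref{thm:main}(a) applies for large $N$.

In (ii), we have $G(n)\ge n+1$, so Lemma~\ref{lem:exponent} gives
$1\le\kappa\le d$ and $\log G(n)\sim\kappa\log n$. By
Lemma~\ref{lem:fixed-point}, $\log n_T\sim\frac12\log T$. The inequalities
$T\log G(n_T)\le2n_T^2$ and $2(n_T-1)^2<T\log G(n_T-1)$ then give
$n_T\sim\frac12\sqrt{\kappa T\log T}$. Theorem~\ref{thm:main}(a) applies for
large $T$.

In (iii), we have $G(T)\ge2^T$, and Theorem~\ref{thm:main}(b) gives a linear
lower bound.
\end{proof}

\section{Bandit classification}
\label{app:classification}

\begin{proof}[Proof of Corollary~\ref{cor:classification}]
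Classification restricts the adversary, so $R_T^{\cl}\le R_T$. Suppose that
$\cH$ is binary. By Lemma~\ref{lem:growth}(ii),
inequality~\eqref{eq:binary} holds with $\cH$ in place of $\cH'$. Both
Proposition~\ref{prop:lower} and the bound $\sqrt{T/8}$ hold for
$R_T^{\cl}$. The lower bounds of Section~\ref{subsec:complete} therefore
apply to $R_T^{\cl}(\cH)$ without change.

For general $K$, we turn a classification learner into a learner for
arbitrary rewards. On an instance $x$, choose a set $\cA$ of exactly $K$
labels that contains every $h(x)$, and a label $*\notin\cA$. Given the
reward function $r$, define an imaginary label $Y$ as follows. Draw $a'$
uniformly from $\cA$. Set $Y=*$ with probability $(1-r(a'))/(K+1)$, and set
$Y=a'$ otherwise. Then
\[
 \PP\{Y=a\}=\frac1{K+1}+\frac{r(a)}{K(K+1)}\quad(a\in\cA),
 \qquad\PP\{Y=*\}\le\frac1{K+1}.
\]
If the classification learner predicts $\widehat y\in\cA$, play
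$\widehat y$. Otherwise, draw and play $a'$. In both cases the observed
reward suffices to sample the feedback $\ind\{\widehat y=Y\}$ with the
correct joint law with the action played. The classification learner thus
faces a valid adaptive adversary. For every $h\in\cH$, the action $a$ that
we play satisfies
\[
 \EE\bigl[r(h(x))-r(a)\bigr]
 \le K(K+1)\bigl(\PP\{Y=h(x)\}-\PP\{Y=\widehat y\}\bigr).
\]
Summing over the rounds gives $R_T(\cH)\le K(K+1)R_T^{\cl}(\cH)$.
\end{proof}

\end{document}
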